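\documentclass[12pt]{article}
\usepackage{amsfonts}
\usepackage{amsmath}
\usepackage{latexsym}

\newtheorem{theorem}{Theorem}

\title{A short proof of the Morvai--Weiss theorem on intermittent forecasting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose that a forecaster estimates the conditional probability of the next bit
along a sequence of stopping times, and that on every stationary and ergodic
Markov chain of finite order it skips only finitely many times. Morvai and Weiss
proved that such a forecaster is inconsistent on some stationary and ergodic
process with almost surely continuous conditional probability. Their
counterexample is the limit of an infinite sequence of auxiliary Markov chains.
We give a proof with a single renewal process, defined by one recursion. The
hypothesis on Markov chains is not needed for the construction. It is applied
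once, at the end, to the counterexample itself.
\end{abstract}

\section{Introduction and Statement of Results}

The subject of this note goes back to a question of Cover \cite{Cover75}.
Let $\{X_n\}_{n=-\infty}^{\infty}$ be a stationary and ergodic binary time series
of unknown law, observed from time $0$ on, and write $X_m^n=(X_m,\dots,X_n)$.

\bigskip
\noindent
{\bf Problem 1}

{\it Can one find functions $f_n$ such that, whatever the law,
$$
f_n(X_0^n)-P(X_{n+1}=1|X_0^n)\to 0 \quad\mbox{almost surely?}
$$}

\noindent
One cannot, as Bailey \cite{Bailey76} and Ryabko \cite{Ryabko88} showed.
Gy\"orfi, Morvai and Yakowitz \cite{GMY98} gave a simplified version of Ryabko's
counterexample. The situation changes if the forecaster may choose when to make
an estimate.

\bigskip
\noindent
{\bf Problem 2}

{\it Can one find strictly increasing stopping times $\lambda_n$ and functions
$h_n$ such that, whatever the law,
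$$
h_n(X_0^{\lambda_n})-P(X_{\lambda_n+1}=1|X_0^{\lambda_n})\to 0
\quad\mbox{almost surely?}
$$}

\noindent
Here the stopping times, like the estimators, are fixed functions of the data:
the word $X_0^t$ decides whether $\lambda_n=t$. Morvai \cite{Mo03} found such a
scheme. Morvai and Weiss \cite{MW03} found one that estimates much more often and
is consistent for the processes with the following property.

\bigskip
\noindent
{\sc Definition}
Give the binary pasts $(\dots,x_{-1},x_0)$ the metric
$d^*(x,y)=\sum_{i\ge 0}2^{-i-1}|x_{-i}-y_{-i}|$. We call
$P(X_1=1|X_{-\infty}^0)$ {\it almost surely continuous} if its restriction to
some set of pasts of probability one is $d^*$-continuous.

\bigskip
Within the class of Markov chains of finite order no times need be skipped, since
one can estimate the order (Csisz\'ar and Shields \cite{CsSh00}) and then use
empirical frequencies. Morvai and Weiss \cite{MW05} proved that this advantage
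cannot be combined with consistency on the larger class above. We give a shorter
proof of their theorem, in the following form.

\begin{theorem}[Morvai and Weiss]\label{main}
Let $\{\lambda_n\}$ be strictly increasing stopping times. Assume that for every
stationary and ergodic binary Markov chain of finite order, almost surely
$\lambda_{n+1}=\lambda_n+1$ for all large $n$. Then, whatever the estimators
$\{h_n\}$, some stationary and ergodic binary time series $\{X_n\}$ with almost
surely continuous conditional probability satisfies
$$
P\left(\limsup_{n\to\infty}
\left|h_n(X_0^{\lambda_n})-P(X_{\lambda_n+1}=1|X_0^{\lambda_n})\right|
\ge\frac14\right)\ge\frac18 .
$$
\end{theorem}

\noindent
The statement in \cite{MW05} asserts a positive error with positive probability.
The proof there gives the constants $1/4$ and $1/16$.

\bigskip
\noindent
{\bf Remark:}
Several ingredients of our proof are borrowed. The chain that either climbs one
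step or falls to $0$ comes from Ryabko's counterexample \cite{Ryabko88}. Looking
at the first visit to each state, contradicting the more probable estimate there,
and concluding by Fatou's lemma is the argument of \cite{GMY98} for
$\lambda_n=n$. Renewal processes serve as counterexamples in Morvai and Weiss
\cite[Theorem 4]{MW08}, for the problem of estimating the residual waiting time.

The difference from \cite{MW05} lies in the treatment of skipped times. That
proof makes sure that the forecaster is likely to speak before contradicting it.
To this end it builds infinitely many Markov chains, applies the hypothesis to
each in order to find a distant state at which to alter it, and passes to a
limit. We count silence as a low estimate, and answer all low estimates in the
same way. If high estimates are contradicted only finitely often, the process is
then itself a Markov chain, on which the forecaster cannot go on being silent.
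(Dichotomies of this kind are familiar from identification in the limit,
cf.\ Gold \cite{Gold67}.) This removes the auxiliary chains, the choice of
distant states and the limit. In addition, we vary the transition probabilities
of the chain where \cite{GMY98} and \cite{MW05} vary a labelling of its states.
The state is then just the time since the last $1$, so the marker word, the
decoding of the hidden path and the case analysis for the Markov property are
not needed either.

\section{Proof of Theorem~\ref{main}}

\noindent
{\sc Proof:}
We use two textbook facts. An irreducible Markov chain on a countable set that has
an invariant probability is recurrent, and its stationary version is ergodic. And
by Fatou's lemma, if each event in an infinite sequence has probability at least
$1/2$, then with probability at least $1/2$ infinitely many of them occur.

\medskip
Given $p_0,p_1,\ldots\in\{1/4,3/4\}$, consider the irreducible chain on
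$\{0,1,2,\dots\}$ that moves from $k$ to $0$ with probability $p_k$, and to $k+1$
otherwise. The weights $w_k=\prod_{i<k}(1-p_i)\le(3/4)^k$ are invariant, because
$w_{k+1}=(1-p_k)w_k$ and $\sum_k p_kw_k=\sum_k(w_k-w_{k+1})=w_0=1$. Their sum is
at most $4$. So the chain has a stationary and ergodic version
$\{M_t\}_{t=-\infty}^{\infty}$ with $P(M_0=0)\ge 1/4$.

Put $X_t=1$ if $M_t=0$, and $X_t=0$ otherwise. Then $\{X_t\}$ is stationary and
ergodic, and $M_t$ is the number of zeros at the end of $X_{-\infty}^t$. Hence
$$
P(X_{t+1}=1|X_{-\infty}^t)=p_{M_t}.
$$
This function is locally constant on the set of pasts containing a $1$, so it is
almost surely continuous. If $p_k$ is constant for $k\ge K$, it depends only on
the last $K$ bits, so that $\{X_t\}$ is then a Markov chain of finite order.
Also, when $X_0=1$ the state $M_t$ can be read from $X_0^t$, and therefore
\begin{equation}\label{truth}
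P(X_{t+1}=1|X_0^t)=p_{M_t}\quad\mbox{on $\{X_0=1\}$, for all $t\ge 0$.}
\end{equation}

\medskip
We now choose the $p_k$. Let $Q=P(\,\cdot\,|X_0=1)$, under which the chain starts
at $0$. The times $\psi_k=\min\{t\ge 0: M_t=k\}$ are $Q$-almost surely finite and
strictly increasing. Let
$$
B_k=\{\mbox{for some $n$, $\lambda_n=\psi_k$ and $h_n(X_0^{\lambda_n})\ge 1/2$}\}.
$$
This event is determined by the path $M_0^{\psi_k}$, and under $Q$ every step of
that path starts from a state below $k$. Thus $Q(B_k)$ depends only on
$p_0,\dots,p_{k-1}$, and we may define, successively for $k=0,1,2,\dots$,
$$
p_k=\begin{cases}
1/4 & \mbox{if $Q(B_k)\ge 1/2$,}\\
3/4 & \mbox{if $Q(B_k)<1/2$.}
\end{cases}
$$
For the resulting process there are two possibilities.

\begin{itemize}
\item[I.] {\it $p_k=1/4$ for infinitely many $k$.}
With $Q$-probability at least $1/2$, the event $B_k$ occurs for infinitely many
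of these $k$. Each time it does, an estimate of at least $1/2$ is made at time
$\psi_k$, while by (\ref{truth}) the true value is $1/4$.

\item[II.] {\it $p_k=3/4$ for all large $k$.}
Then $\{X_t\}$ is a stationary and ergodic Markov chain of finite order. By
hypothesis, almost surely an estimate is made at every large time, and so at
$\psi_k$ for every large $k$. With $Q$-probability at least $1/2$, the event
$B_k$ fails for infinitely many $k$. For every large such $k$ the estimate made
at time $\psi_k$ is below $1/2$, while by (\ref{truth}) the true value is $3/4$.
\end{itemize}

\noindent
In both cases, with $Q$-probability at least $1/2$, the error is at least $1/4$
for infinitely many $n$. Since $P(X_0=1)\ge 1/4$, this event has $P$-probability
at least $1/8$, as claimed. \hfill$\Box$

\begin{thebibliography}{99}

\bibitem{Bailey76}
D.~H. Bailey, {\it Sequential Schemes for Classifying and Predicting Ergodic
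Processes}, Ph.D. thesis, Stanford University, 1976.

\bibitem{Cover75}
T.~M. Cover, ``Open problems in information theory,'' in {\it 1975 IEEE Joint
Workshop on Information Theory}, pp.~35--36, IEEE Press, New York, 1975.

\bibitem{CsSh00}
I.~Csisz\'ar and P.~Shields, ``The consistency of the BIC Markov order
estimator,'' {\it Ann. Statist.}, vol.~28, pp.~1601--1619, 2000.

\bibitem{Gold67}
E.~M. Gold, ``Language identification in the limit,'' {\it Information and
Control}, vol.~10, pp.~447--474, 1967.

\bibitem{GMY98}
L.~Gy\"orfi, G.~Morvai and S.~Yakowitz, ``Limits to consistent on-line
forecasting for ergodic time series,'' {\it IEEE Trans. Inform. Theory},
vol.~44, pp.~886--892, 1998. arXiv:0712.2430.

\bibitem{Mo03}
G.~Morvai, ``Guessing the output of a stationary binary time series,'' in
{\it Foundations of Statistical Inference} (Y.~Haitovsky, H.~R. Lerche and
Y.~Ritov, eds.), pp.~207--215, Physica-Verlag, 2003. arXiv:0710.3760.

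\bibitem{MW03}
G.~Morvai and B.~Weiss, ``Forecasting for stationary binary time series,''
{\it Acta Appl. Math.}, vol.~79, pp.~25--34, 2003. arXiv:0710.5144.

\bibitem{MW05}
G.~Morvai and B.~Weiss, ``Limitations on intermittent forecasting,''
{\it Statist. Probab. Lett.}, vol.~72, pp.~285--290, 2005. arXiv:0710.3773.

\bibitem{MW08}
G.~Morvai and B.~Weiss, ``On universal estimates for binary renewal processes,''
{\it Ann. Appl. Probab.}, vol.~18, pp.~1970--1992, 2008. arXiv:0811.2076.

\bibitem{Ryabko88}
B.~Ya. Ryabko, ``Prediction of random sequences and universal coding,''
{\it Problems Inform. Transmission}, vol.~24, pp.~87--96, 1988.

\end{thebibliography}

\end{document}
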